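# A Short Proof of Correctness for Parsing with Typed Feature Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wintner and Francez gave a bottom-up chart parser for typed feature structure grammars, and argued that it is sound, complete, and terminating on off-line parsable grammars. We give a short, self-contained proof. Taking all instances of the rules, and forgetting the sharing between their elements, produces an infinite context-free grammar with the same language. The parser computes exactly the chart of that grammar, and soundness, completeness and the safety of the subsumption check follow together.

The statement needs corrections that its authors also made later: derivations may use instances of rules, and acceptance means unifiability with the start symbol. No grammar satisfies the original definition of off-line parsability, so we relativize it to a class of structures containing those of the computation. We prove termination when this class is closed under generalization or consists of acyclic structures.

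## 1 Introduction

In a grammar based on typed feature structures, rules and sentential forms are graphs with several roots. Their elements can share nodes, so rewriting one element may change all the others. This is the main obstacle to proving a parser correct. The main result of Wintner and Francez ([8], Corollaries 4.19 and 4.22 and Theorem 4.24) is the correctness of such a parser. Their full report ([9]) proves a revised version by means of two parsing invariants, supporting lemmas on derivations and items, and a separate argument for the subsumption check. Termination rests on the well-foundedness of acyclic subsumption, established in [10] with a rank function.

In this paper we remove the sharing before looking at the parser. An elementary extension lemma shows that the grammar is equivalent to an infinite context-free one. A single invariant then describes the contents of the chart exactly, and no derivation between graphs occurs in its proof.

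The idea of reading a rule as the set of its instances comes from logic programming ([4]). The closest precedent is the correctness proof of Haas ([3]) for grammars over first-order terms; see also [6, section 4.1]. A sequence of ground terms is determined by its members, whereas a multi-rooted structure is not. What has to be shown here is that the method works in spite of this.

Section 2 defines structures and unification, and section 3 proves the extension lemma. Section 4 presents the grammars and the parser, points out each correction to [8], and proves correctness. The appendix shows by examples why corrections are necessary. The paper contributes:

- A reduction of derivations between multi-rooted structures to context-free derivations;
- One invariant that gives soundness and completeness under the corrected definitions, allowing cyclic structures, empty rule bodies and ambiguous words;
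- A pigeonhole proof of termination under relativized off-line parsability, in which acyclicity need not be assumed if the class of structures is closed under generalization.

## 2 Feature Structures

### 2.1 Types, Structures and Subsumption

The material of this section is standard ([1]). Fix a finite set of features and a finite set of types, partially ordered by $\sqsubseteq$, in which every bounded set has a least upper bound. We omit the inconsistent type $\top$, so inconsistent types are those with no common upper bound. Appropriateness plays no part in the parser of [8], and we omit it too.

**Definition 2.1 (Structures)** *A **structure** $A$ consists of a finite set of nodes, a type $\theta(q)$ for each node $q$, a partial function $\delta$ from nodes and features to nodes, and a list of **roots** from which all nodes are reachable. The length of the list is $len(A)$. Isomorphic structures are identified. A **feature structure** is a structure of length 1.*

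Cycles, repeated roots and length 0 are allowed. A structure is determined by the paths defined from each root, the types they reach, and the relation of reaching the same node. These data are the abstract multi-rooted structure of [8].

For a list $J$ of indices, $A^J$ consists of the roots selected by $J$ and everything reachable from them. In particular, $A^i$ is the $i$-th **element** of $A$, and $A^{1..k}$ is its prefix of length $k$.

**Definition 2.2 (Subsumption)** *A **morphism** is a map $h$ on nodes such that $\theta(q)\sqsubseteq\theta(h(q))$, and $h(\delta(q,f))=\delta(h(q),f)$ whenever $\delta(q,f)$ is defined. We write $A\sqsubseteq B$ if some morphism takes the list of roots of $A$ to that of $B$. Then $B$ is an **instance** of $A$, and $A$ is a **generalization** of $B$.*

Morphisms can be composed and restricted. Hence $\sqsubseteq$ is transitive, and $A\sqsubseteq B$ implies $A^J\sqsubseteq B^J$.

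### 2.2 Unification

**Definition 2.3 (Unification)** *On the disjoint union of $A$ and $B$, let $\equiv$ be the least equivalence such that:*

- *the $j$-th root of $A$ is equivalent to the last root of $B$;*
- *if $q\equiv q'$ then $\delta(q,f)\equiv\delta(q',f)$ whenever both are defined.*

*The structure $A\sqcup_j B$ merges each class into one node, which has the arcs of its members and the least upper bound of their types. It **fails** to exist if some class has no such bound. Its roots are those of $A$ followed by those of $B$. For a feature structure $X$, $(A,j)\sqcup X$ is $A\sqcup_j X$ with the repeated last root omitted.*

The operation $(A,j)\sqcup X$ is the unification in context of [8], stated on nodes instead of paths.

**Lemma 2.4** *The instances of $(A,j)\sqcup X$ are exactly the $A'\sqsupseteq A$ with $A'^j\sqsupseteq X$. If the unification fails, there is no such $A'$.*

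**Proof:** Merging is a morphism on $A$ and on $X$, so every instance has both properties. Conversely, given $A'$, combine the two morphisms into a map $h$ on the disjoint union. The relation $h(q)=h(q')$ satisfies both conditions on $\equiv$. So $h$ is constant on each class, and the type of its value bounds the types in that class. Thus the unification succeeds, and $h$ induces a morphism from it to $A'$. ∎

In particular, two feature structures are unifiable iff they have a common instance.

## 3 Instances of Multi-rooted Structures

We use feature structures as the letters of an infinite alphabet.

**Definition 3.1 (Strings of a structure)** *If $len(A)=k$, then $\overline A$ is the string $A^1\cdots A^k$. Let $[\![A]\!]=\{\overline{A'}\mid A'\sqsupseteq A\}$.*

The string $\overline A$ retains the sharing inside each element and forgets the sharing between elements. Note that $A\sqsubseteq B$ implies $[\![B]\!]\subseteq[\![A]\!]$. The key fact is that the rest of a structure never obstructs the instantiation of a part.

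**Lemma 3.2 (Extension)** *If $A^J\sqsubseteq B$, then $A$ has an instance $A'$ with $A'^J=B$.*

**Proof:** Let $h$ be the morphism from $A^J$ to $B$. Add to $B$ the nodes of $A$ outside $A^J$, with their types, and extend $h$ to them by the identity. For each arc of $A$ from such a node $q$ to a node $q'$, add an arc with the same feature from $q$ to $h(q')$. Take as roots the images of the roots of $A$. The result $A'$ is an instance of $A$ by way of $h$. No new arc leaves a node of $B$, so $A'^J=B$. ∎

## 4 Parsing

The parser below is that of [8], with the same items, transitions and subsumption check. Other treatments of parsing with feature structures appear in the books [1, 2, 5, 7]. We cite these as background; our detailed comparison is with [8, 9, 10]. No result of any of these works is assumed.

### 4.1 Rules and Grammars

**Definition 4.1 (Grammars)** *A **rule** is a structure of positive length. Its last element is its **head**, and the others form its **body**. A **grammar** $G$ has a finite set of rules, a feature structure $A_s$ as **start symbol**, and for each word a finite set of feature structures, its **categories**. A structure $B$ **matches** $w_1\cdots w_n$ if $len(B)=n$ and each $B^i$ is an instance of a category of $w_i$.*

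With one category per word, matching is the condition $B\sqsupseteq PT_w(1,n)$ of [8], because the pre-terminals share no nodes.

**Definition 4.2 (Derivation and language)** *We write $A\to B$ if $B=(A\sqcup_j R)^J$, where $R$ is an instance of a rule and $J$ lists the roots of $A$ with the $j$-th replaced by the body roots of $R$. A structure $A$ **yields** $w$ if $A\sqsubseteq A'\xrightarrow{*}B$ for some $A'$ and some $B$ that matches $w$. The **language** $L(G)$ is the set of strings that $A_s$ yields.*

Definition 4.4 of [8] takes $R$ to be the rule itself, and then soundness fails (Example A.1). Instances are allowed in [9, 10], and the proof of Theorem 4.17 in [8] already needs them.

**Definition 4.3 (Ground grammar)** *The context-free grammar $\hat G$ has the feature structures as nonterminals and the words as terminals. Its productions are:*

- ***phrasal:** $X\mapsto\gamma$, whenever $\gamma X\in[\![R]\!]$ for a rule $R$;*
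- ***lexical:** $X\mapsto a$, whenever $X$ is an instance of a category of the word $a$.*

*One step of string rewriting in $\hat G$ is denoted by $\Rightarrow$.*

**Theorem 4.4 (Reduction)** *$A$ yields $w$ iff $u\Rightarrow^* w$ for some $u\in[\![A]\!]$.*

**Proof:** We first compare single steps.

(a) *If $A\to B$ and $v\in[\![B]\!]$, then $u\Rightarrow v$ for some $u\in[\![A]\!]$.* Let $B=(A\sqcup_j R)^J$. By Lemma 3.2, $v=\overline{D^J}$ for some instance $D$ of $A\sqcup_j R$. The two groups of roots of $D$ induce instances $A'$ of $A$ and $R'$ of $R$, and the $j$-th root of $A'$ is the last root of $R'$. So we can write $\overline{A'}=\alpha X\beta$, $\overline{R'}=\gamma X$ and $v=\alpha\gamma\beta$. Take $u=\overline{A'}$.

(b) *If $\overline A\Rightarrow v$ by a phrasal production, then $A\to B$ for some $B$ with $\overline B=v$.* The production comes from an instance $R$ of a rule whose head equals the rewritten element $A^j$. In $A\sqcup_j R$, the equivalence $\equiv$ just pairs each node of $A^j$ with its copy in $R$. Paired nodes have the same type and corresponding arcs, so every root induces the same feature structure as before. Hence $B=(A\sqcup_j R)^J$ has $\overline B=v$.

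Now let $A\sqsubseteq A'\xrightarrow{*}B$, where $B$ matches $w$. Then $\overline B\Rightarrow^*w$ by lexical steps. Applying (a) backwards along the derivation gives $u\in[\![A']\!]\subseteq[\![A]\!]$ with $u\Rightarrow^*\overline B$.

Conversely, let $A\sqsubseteq A'$ and $\overline{A'}\Rightarrow^*w$. Postpone the lexical steps to the end and apply (b) to the others. This gives $A'\xrightarrow{*}B$, where $\overline B$ rewrites to $w$ by lexical steps alone. So $B$ matches $w$. ∎

### 4.2 The Parser

Fix a grammar $G$ and an input $w=w_1\cdots w_n$.

**Definition 4.5 (Items and dot movement)** *An **item** is a triple $[i,\langle A,k\rangle,j]$ with $0\le i\le j\le n$ and $0\le k<len(A)$. Its **span** is $(i,j)$, its **dot** is $k$, and its **head** is the last element of $A$. It is **complete** if $k=len(A)-1$, and **active** otherwise. If $x=[i,\langle A,k\rangle,l]$ is active and $y$ is complete, with span $(l,j)$ and head $H$, then*

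$$DM(x,y)=[i,\langle (A,k+1)\sqcup H,\;k+1\rangle,j],$$

*provided that the unification succeeds. In all other cases $DM(x,y)$ is undefined.*

**Definition 4.6 (Computation)** *The **computation** on $w$ is the following sequence of finite sets of items.*

- *$S_0$ consists of the **lexical items** $[i-1,\langle C,0\rangle,i]$, for each category $C$ of each $w_i$, and the items $[i,\langle R,0\rangle,i]$, for each rule $R$ and $0\le i\le n$.*
- *$S_{m+1}$ adds to $S_m$ each item $DM(x,y)=[i,\langle A,k\rangle,j]$ with $x,y\in S_m$ that passes the **subsumption check**: $S_m$ has no item $[i,\langle A_0,k\rangle,j]$ with $A_0\sqsubseteq A$.*

*The computation **terminates** if $S_{m+1}=S_m$ for some $m$. It **succeeds** if some $S_m$ has a complete item with span $(0,n)$ whose head is unifiable with $A_s$.*

This test for success is that of [9, Definition 4.18]. In [8] the head must be an instance of $A_s$, and then completeness fails (Example A.2).

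### 4.3 Proof of Correctness

We show that the computation represents the ordinary bottom-up chart of $\hat G$. Soundness and completeness follow at once, and termination by counting.

#### 4.3.1 Soundness and Completeness

**Definition 4.7 (Ground items)** *A **ground item** is a triple $[i,X\mapsto\alpha\bullet\beta,j]$, where $0\le i\le j\le n$, $X\mapsto\alpha\beta$ is a production of $\hat G$, and $\beta$ contains no word. It is **true** if $\alpha\Rightarrow^*w_{i+1}\cdots w_j$. **Completion** is the inference*

$$\frac{[i,X\mapsto\alpha\bullet Y\beta,l]\qquad[l,Y\mapsto\gamma\,\bullet,j]}{[i,X\mapsto\alpha Y\bullet\beta,j]}.$$

Each item $x$ of the computation denotes a set $[\![x]\!]$ of ground items:

- A lexical item $[i-1,\langle C,0\rangle,i]$ denotes all $[i-1,X\mapsto w_i\,\bullet,i]$ with $X\sqsupseteq C$.
- In any other item $[i,\langle A,k\rangle,j]$, $A$ is an instance of a rule, since $DM$ only instantiates. The item denotes all $[i,X\mapsto\alpha\bullet\beta,j]$ with $\alpha\beta X\in[\![A]\!]$ and $|\alpha|=k$.

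Let $[\![S_m]\!]$ be the union of the $[\![x]\!]$ for $x\in S_m$. Lemma 3.2, applied to the head, gives:

> $(*)$ If $y$ is complete with head $H$, then the left-hand sides of the productions in $[\![y]\!]$ are exactly the instances of $H$.

**Theorem 4.8 (Parsing invariant)** *$\bigcup_m[\![S_m]\!]$ is the set of true ground items.*

**Proof:** Let $x=[i,\langle A,k\rangle,l]$ be active, and let $y$ be complete with span $(l,j)$ and head $H$. By $(*)$, the member of $[\![x]\!]$ given by an instance $A'$ of $A$ can be completed by a member of $[\![y]\!]$ iff $A'^{k+1}\sqsupseteq H$. By Lemma 2.4, the results form exactly $[\![DM(x,y)]\!]$, and there are none if the unification fails. Other pairs $x,y$ admit neither completion nor dot movement. An item rejected by the subsumption check denotes a subset of $[\![S_m]\!]$. Hence $[\![S_{m+1}]\!]$ consists of $[\![S_m]\!]$ and all completions of its members, and $\bigcup_m[\![S_m]\!]$ is the closure of $[\![S_0]\!]$ under completion.

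What remains is the usual context-free argument. The set $[\![S_0]\!]$ consists of the true ground items with nothing, or a word, before the dot. Completion preserves truth, so the closure contains only true items. Any true item outside $[\![S_0]\!]$ has the form $[i,X\mapsto\alpha Y\bullet\beta,j]$ with $Y$ a nonterminal. In a derivation forest for $\alpha Y\Rightarrow^*w_{i+1}\cdots w_j$, delete the last root $Y$. This leaves two smaller forests, witnessing true items $[i,X\mapsto\alpha\bullet Y\beta,l]$ and $[l,Y\mapsto\gamma\,\bullet,j]$. By induction on the size of the forest both lie in the closure, and so does their completion. ∎

**Corollary 4.9 (Soundness and completeness)** *The computation on $w$ succeeds iff $w\in L(G)$.*

**Proof:** By Theorem 4.4, $w\in L(G)$ iff $X\Rightarrow^*w$ for some $X\sqsupseteq A_s$, that is, iff some ground item $[0,X\mapsto\gamma\,\bullet,n]$ with $X\sqsupseteq A_s$ is true. By Theorem 4.8 and $(*)$, this holds iff the computation has a complete item with span $(0,n)$ whose head has an instance in common with $A_s$. ∎

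The stricter test for success in [8] is therefore sound as well. It is also complete when every category and rule head that is unifiable with $A_s$ is an instance of $A_s$, since the two tests then agree.

#### 4.3.2 Termination

Definition 4.23 of [8], adapted there from [5], asks for a function $\varphi$ on *all* structures that has finite range and satisfies $\varphi(A)\sqsubseteq A$. Subsumption preserves length, so no such function exists, and the termination theorem as printed holds vacuously. To obtain a statement with content we restrict the domain of $\varphi$, and we drop the requirement $\varphi(A)\sqsubseteq A$. As in [10], "derives the pre-terminals" is read as "yields", the relation that defines the language.

**Definition 4.10 (Off-line parsability)** *$G$ is **off-line parsable on** a class $\mathcal K$ of structures if there is a function $\varphi$ on $\mathcal K$, with finite range, such that $\varphi(A)\ne\varphi(B)$ whenever $A,B\in\mathcal K$ are incomparable under $\sqsubseteq$ and have non-empty prefixes that yield the same string.*

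**Theorem 4.11 (Termination)** *Let $G$ be off-line parsable on a class $\mathcal K$ that contains the structures of the computation on $w$. If $\mathcal K$ is closed under generalization, or all its members are acyclic, then the computation terminates.*

**Proof:** Otherwise choose an item in $S_{m+1}\setminus S_m$ for every $m$. Spans and dots are bounded, so infinitely many of these items share a span $(i,j)$, a dot $k\ge1$ and a value of $\varphi$. Let $A_1,A_2,\ldots$ be their distinct structures, in order of appearance.

By Theorems 4.8 and 4.4, every $A_r^{1..k}$ yields $w_{i+1}\cdots w_j$. Hence every $A_r$ is comparable with $A_1$. For $r>1$ the subsumption check excludes $A_1\sqsubseteq A_r$, so $A_1$ has infinitely many generalizations. Each is determined by a subset of the rooted paths of $A_1$, with a typing and an equivalence on that subset. Thus $A_1$ has infinitely many paths and is cyclic. This settles the acyclic case.

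Now let $\mathcal K$ be closed under generalization. Choose paths $\pi$ and $\pi\sigma$, with $\sigma$ non-empty, that lead from one root of $A_1$ to the same node. For each prime $p>|\sigma|$, construct $B_p$ by counting path length modulo $p$: its roots are $(q,0)$ for the roots $q$ of $A_1$, and its nodes are the pairs reachable from them under

$$\delta((q,c),f)=(\delta(q,f),\;c+1\bmod p),\qquad \theta(q,c)=\theta(q).$$

Projection shows that $B_p\sqsubseteq A_1$. So $B_p\in\mathcal K$, and $B_p^{1..k}$ yields $w_{i+1}\cdots w_j$. From the chosen root, $\pi$ and $\pi\sigma^p$ reach the same node in $B_{p'}$ iff $p'$ divides $p|\sigma|$, that is, iff $p'=p$. Morphisms preserve such coincidences, so the $B_p$ are pairwise incomparable. Then $\varphi$ takes infinitely many values, a contradiction. ∎

The domain used in [8] is closed under generalization, while acyclicity is the hypothesis added in [9, 10]. The proof shows that under the former condition, off-line parsability itself excludes cycles from the items that dot movement adds. The two alternatives cannot both be dropped (Example A.3).

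The class $\mathcal K$ may depend on $w$. For acyclic computations the hypothesis is then also necessary: if such a computation terminates, its structures have finitely many generalizations, and the identity on them serves as $\varphi$.

## A Examples

The types are a least type $\bot$ together with $a\sqsubset a'$, $s\sqsubset s'$ and $t$, with no other comparabilities. The name of a type also stands for a single node of that type. Rules are written with the head last, and each input is one word.

**Example A.1 (Derivation without instances).** Take the rule $\langle a,s\rangle$, the start symbol $s$, and a word of category $a'$. The parser builds a complete item with structure $\langle a',s\rangle$ and succeeds under either test. If only the rule itself may be used in derivations, an instance of $s$ derives just itself and $a$. Neither is an instance of $a'$, so the accepted word would lie outside the language.

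**Example A.2 (Success by subsumption).** Take the same rule, the start symbol $s'$, and a word of category $a$. Then $s'\to a$, with or without instances of rules, so the word is in the language. The complete items have heads $a$ and $s$. Neither is an instance of $s'$, so the test of [8] rejects the word.

**Example A.3 (An unrestricted class).** This example adapts the descending chain of [10, Theorem 3.5]. Let $L_m$ be a path of $m+1$ nodes of type $t$, joined by $f$-arcs, with an $f$-loop on the last node. Take a word of category $a$ and two rules: $R_1=\langle a,L_0\rangle$, and $R_2=\langle t,t\rangle$ with an $f$-arc from the head to the body.

The parser completes $R_1$, and then builds instances $E_0,E_1,\ldots$ of $R_2$, where $E_m$ has body $L_m$ and head $L_{m+1}$. Each $E_{m+1}$ is strictly more general than $E_m$. So all of them pass the subsumption check, and the computation does not terminate. Yet the grammar is off-line parsable on $\mathcal K=\{a,R_1,R_2,E_0,E_1,\ldots\}$: let $\varphi$ send each $E_m$ to $R_2$ and fix the other three structures.
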